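# α-Fair Contextual Bandits with Structured Contexts: Tight Bounds on the Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of contextual bandits usually have too many contexts to treat one at a time, so the learner is compared with a structured class of policies. For additive rewards, the size of a finite class affects only a lower-order term. We show that for the α-fair utility with adversarial rewards it affects the leading term. Chaudhary and Sinha (2023) obtained the approximation factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}$ for finitely many unstructured contexts and left structured contexts open. We prove that, as $K\to\infty$, the best factor that can be guaranteed against every class of $K$ policies is

$$c_\alpha-\Theta\big(\alpha(1-\alpha)^{1/3}(\log K)^{-2/3}\big),$$

with absolute implied constants. The lower bound holds for linear policies, even if each reward vector is shown before the learner acts. The matching algorithm needs only bandit feedback.

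## 1 Introduction and related work

A recommender that maximizes total clicks may give nearly all exposure to a few items. One remedy is to maximize the α-fair utility, a concave function of the cumulative reward of each arm. Against an adversary this utility can in general only be approximated, because the value of a reward depends on what the same arm earns later. In practice the contexts are feature vectors that rarely repeat, and the benchmark is the best rule in a class, such as the best linear scoring rule. A simple rule should be less able than an arbitrary one to exploit its knowledge of the future. Our aim is to determine how much this is worth to the learner.

Online learning with objectives that are not additive over time was studied by Even-Dar et al. (2009). For i.i.d. data, Agrawal et al. (2016) obtained vanishing regret for Lipschitz concave objectives against any finite policy class. For adversarial α-fair allocation, Si Salem et al. (2022) showed that vanishing regret is impossible in general. Sinha et al. (2023) obtained the factor $c_\alpha$ by linearizing the utility, together with a lower bound that exceeds one but does not match $c_\alpha$. The same constant arises in online matching with concave returns, where the benchmark is the unrestricted offline allocation (Devanur and Jain, 2012; see also Huang et al., 2025). For zero-one values, Banerjee et al. (2026) showed that water-filling is minimax optimal against that benchmark and that nested instances are the hardest. Our starting point is the work of Chaudhary and Sinha (2023). They obtained the factor $c_\alpha$ for bandits with $N$ arms and $M$ unstructured contexts, with additive regret $\tilde O(MN^2T^{(1-\alpha)/2})$, and proposed structured contexts as a direction for further work. None of these results relates the factor to the complexity of the policy class.

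**Our contributions:**

- We prove that no algorithm beats $c_\alpha\big(1-9\alpha(1-\alpha)^{1/3}d^{-2/3}\big)$ against the $2^d$ linear policies with weights in $\{\pm1\}^d$, for large $d$ and sufficiently many arms (Theorem 2.4).
- We show that minimizing the linearized regret cannot improve on $c_\alpha$, even against two policies (Proposition 3.1).
- We give a bandit algorithm with factor $c_\alpha\big(1-\Omega(\alpha(1-\alpha)^{1/3}D^{-2/3})\big)$ against any class, finite or infinite, whose ordinary $n$-round regret is at most $\sqrt{Dn}$ (Theorem 4.2). This matches the lower bound (Theorem 4.3).
- In the model of Chaudhary and Sinha, this algorithm has a factor strictly below $c_\alpha$ for every $M$ and $N$. It keeps their exponent of $T$ and needs no positive lower bound on the rewards.

Proofs not given in the main text are in the Appendix.

## 2 The Lookahead setting: a lower bound

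There are $N$ arms, a context set $\mathcal C$, and a known class $\Pi$ of policies $\pi:\mathcal C\to\Delta_N$. The horizon $T$ is known. An oblivious adversary fixes contexts $c_t\in\mathcal C$ and reward vectors $r(t)\in[0,1]^N$. Round $t$ follows one of two protocols.

1. **(Lookahead setting)** The learner sees $c_t$ and $r(t)$. It then chooses a possibly fractional and random allocation $X(t)\in\Delta_N$.
2. **(Bandit feedback setting)** The learner sees $c_t$, pulls an arm $I_t$, and sees only $r_{I_t}(t)$. Here $X(t)$ is the indicator vector of $I_t$.

The usual full-information setting lies between the two. We prove the lower bound in the first setting and the final upper bound in the second.

### 2.1 Utility function and the regret metric

Fix $\alpha\in(0,1)$ and write

$$p=1-\alpha,\qquad q=p/\alpha,\qquad \phi(R)=R^p/p,\qquad c_\alpha=p^{-p}.$$

The cumulative reward of arm $i$ is $R_i(t)=1+\sum_{\tau\le t}X_i(\tau)r_i(\tau)$. The $c$-approximate regret is

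$$\mathrm{Regret}_T(c)=\sup_{\pi\in\Pi}\sum_i\phi\Big(1+\sum_{t\le T}\pi_i(c_t)r_i(t)\Big)-c\,\mathbb E\sum_i\phi(R_i(T)).$$

The *optimal factor* $c^*(\Pi)$ is the infimum of those $c$ for which some bandit algorithm has worst-case regret at most $o(T^p)$.

**Note:**

1. All utilities are $O(T^p)$, so $o(T^p)$ is the meaningful notion of vanishing regret. The bounds of Chaudhary and Sinha satisfy it.
2. Chaudhary and Sinha assume finitely many contexts and rewards in $[\delta,1]$ for some $\delta>0$ independent of $T$. Theorem 2.4 respects both assumptions. Our upper bounds need neither.

The hard class is the class $\Pi_{d,N}$ of *binary linear policies*. A context is a list of feature vectors $\varphi_1,\dots,\varphi_N\in\{-1,0,1\}^d$. For $\theta\in\{\pm1\}^d$, the policy $\pi_\theta$ pulls the first arm that maximizes $\langle\theta,\varphi_i\rangle$.

### 2.2 Adversary design I: Sliding windows

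In the nested instances of online matching, a small hidden fraction $h$ of the arms drops out after each stage. The benchmark serves these arms just before they leave. Naming an independent fraction $h$ in every stage costs $\log_2(1/h)$ bits per stage. We reduce the cost to one bit per stage by naming the arms with overlapping windows of $\theta$, as in a convolutional code.

Let $d$ be large. Choose the integer $k$ so that $h=2^{-k}$ satisfies

$$7p^{1/3}d^{-2/3}\le h<14p^{1/3}d^{-2/3}.$$

Put $m=\lfloor(d-k)/3\rfloor$. There will be $S=3m$ stages. We use positive *prices* $\psi_0,\dots,\psi_m$ and positive multipliers $\rho_0,\dots,\rho_{m-1}$, chosen in Section 2.3, that satisfy

$$\psi_l=h\rho_l\psi_l+(1-h)\psi_{l+1}.\tag{1}$$

Write $v_l=\psi_l^{-q}$, $v_{\max}=\max_l v_l$ and $\psi_{\min}=\min_l\psi_l$. Let $\psi_{\max}$ be the largest of all the numbers $\psi_l$ and $\rho_l\psi_l$.

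**Trials.** Draw $\theta$ uniformly from $\{\pm1\}^d$. Independently, give each arm $i$ independent uniform labels $\sigma_{i,0},\dots,\sigma_{i,m-1}\in\{\pm1\}^k$. Every arm starts trial $0$ at stage $1$. If arm $i$ starts trial $l$ at stage $s$, we call it *fresh* at stage $s$, with level $l$ and label $\sigma_{i,l}$. The trial has two possible outcomes.

- If $\sigma_{i,l}=(\theta_s,\dots,\theta_{s+k-1})$, the trial *succeeds*. The arm retires with final price $\Psi_i=\rho_l\psi_l$.
- Otherwise, let $j\in[k]$ be the first position at which the two words differ. If $l+1<m$ and $s+j\le S$, the arm starts trial $l+1$ at stage $s+j$. If not, it retires with $\Psi_i=\psi_{l+1}$.

A trial succeeds only with probability $2^{-k}$, yet a failed trial lasts at most two stages on average. This is the source of the saving.

Let $\mathcal F_s$ be generated by all labels and $\theta_1,\dots,\theta_{s-1}$. The fresh arms at stage $s$ and their levels are $\mathcal F_s$-measurable.

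**Lemma 2.1.** *On the event that arm $i$ is fresh at stage $s$ with level $l$, we have $\mathbb E[\Psi_i\mid\mathcal F_s]=\psi_l$.*

Let $\xi_{i,s}=v_l$ if arm $i$ starts a successful trial of level $l$ at stage $s$, and let $\xi_{i,s}=0$ otherwise. Define

$$A_s=\mathbb E\,\xi_{i,s},\qquad A=\sum_{s\le S}A_s,\qquad B=\mathbb E\,\Psi_i^{-q}.$$

**Rewards and contexts.** Fix $0\le\delta\le\psi_{\min}/\psi_{\max}$. Stage $s$ lasts $TA_s/A$ rounds, up to rounding. During the stage, a fresh arm of level $l$ has reward $\psi_{\min}/\psi_l$, and every other arm has reward $\delta$. All rewards lie in $[\delta,1]$.

For each word $\sigma\in\{\pm1\}^k$, the fresh arms with label $\sigma$ take turns being *displayed*, one per round. They share the rounds of the stage in proportion to their weights $v_l$, up to rounding. The feature vector of a displayed arm has its label in coordinates $s,\dots,s+k-1$ and zeros elsewhere. All other arms have feature vector zero.

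Thus $\pi_\theta$ pulls the displayed arm whose trial succeeds, whenever there is one. The contexts and rewards of stage $s$, on the other hand, are $\mathcal F_s$-measurable.

**Lemma 2.2.** *Suppose that*

$$0<c<\Big(\frac AB\Big)^{\alpha}\Big(1-\frac{Sv_{\max}}{A\sqrt N}\Big).$$

*Then every lookahead algorithm has worst-case $\mathrm{Regret}_T(c)=\Omega(T^p)$ against $\Pi_{d,N}$, with rewards in $[\delta,1]$.*

### 2.3 Adversary design II: Choosing the prices

It remains to make $A/B$ large subject to (1). We adapt the classical near-extremal examples for the inequalities of Hardy and Doob. Put $\Lambda=mh$ and

$$a_l=\big(\Lambda^{1/4}+h\min\{l,m-l\}\big)^2,\qquad v_l=\frac{a_l}{(1-h)^l},\qquad \psi_l=v_l^{-1/q}.$$

Define $\rho_l$ by (1).

**Lemma 2.3.** *For all $d\ge d_0(\alpha)$, we have $0<\rho_l\le2/p$, $\;1\le v_l\le e^{4.8d^{1/3}}$, $\;A\ge1$, and*

$$p^{-q}B/A\le1+8.2\,p^{1/3}d^{-2/3}.$$

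The error has two sources. The discrete steps cost order $h$, and the finite length of the process costs order $p/\Lambda^2$. Since $\Lambda\approx dh/3$, balancing them gives the exponent $2/3$.

**Theorem 2.4.** *Let $d$ be sufficiently large in terms of $\alpha$. Let $N\ge e^{10d^{1/3}}$ and $0\le\delta\le e^{-5d^{1/3}/p}$. For*

$$c=c_\alpha\big(1-9\alpha p^{1/3}d^{-2/3}\big),$$

*every lookahead algorithm has worst-case $\mathrm{Regret}_T(c)=\Omega(T^p)$ against $\Pi_{d,N}$, with rewards in $[\delta,1]$.*

*Proof.* By Lemma 2.3, $\psi_{\max}/\psi_{\min}\le(2/p)v_{\max}^{1/q}\le e^{5d^{1/3}/p}$ for large $d$, so $\delta$ is admissible. Also $Sv_{\max}/(A\sqrt N)\le de^{-0.2d^{1/3}}=o(d^{-2/3})$. Since $p^{-q\alpha}=c_\alpha$ and $(1+x)^{-\alpha}\ge1-\alpha x$,

$$(A/B)^\alpha\ge c_\alpha\big(1-8.2\,\alpha p^{1/3}d^{-2/3}\big).$$

Now apply Lemma 2.2. ∎

## 3 The Lookahead setting: a matching algorithm

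Call $\Pi$ *$D$-learnable* if, for every $n$, there is a deterministic learner $\mathcal A_n$ with the following property. In each of $n$ rounds it sees a context $c_t$, outputs $z(t)\in\Delta_N$, and then sees $f(t)\in[0,1]^N$. On every sequence,

$$\sup_{\pi\in\Pi}\sum_{t\le n}\langle f(t),\pi(c_t)-z(t)\rangle\le\sqrt{Dn}.\tag{2}$$

Padding with zero vectors extends (2) to shorter sequences. Rescaling extends it to rewards in $[-V,V]$, with bound $2V\sqrt{Dn}$.

Hedge on $K$ experts has regret at most $\sqrt{(n/2)\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence a class of $K$ policies is $\frac12\ln K$-learnable, and so is its convex hull. In particular, the class of Chaudhary and Sinha is $M\ln N$-learnable.

Increasing $D$ if necessary, we take it to be an integer with $D\ge1/p$. We set

$$n=2^{12}D,\qquad\zeta=2^{-14}(pD)^{-2/3},\qquad\varepsilon=\alpha\zeta.\tag{3}$$

### 3.1 Algorithm design I: Linearization with advice

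Sinha et al. (2023) and Chaudhary and Sinha (2023) minimize the *surrogate regret*. This is the ordinary regret for the linearized rewards $r_i(t)R_i(t-1)^{-\alpha}$. An improvement in the factor requires giving up that objective.

**Proposition 3.1.** *For every $c<c_\alpha$, there are two policies and a sequence of instances with $T\to\infty$ such that the following holds. Any deterministic fractional algorithm whose surrogate regret on every prefix is at most $o(T^p)$ has $\mathrm{Regret}_T(c)=\Omega(T^p)$.*

Our algorithm plays $x(t)\in\Delta_N$ and maintains

$$Q_i(t)=n+\sum_{\tau\le t}x_i(\tau)r_i(\tau),\qquad g_i(t)=\frac{r_i(t)}{Q_i(t-1)^\alpha},\qquad\lambda_t=\max_i g_i(t).$$

It also keeps a clock $L_t=L_0+\sum_{\tau\le t}\lambda_\tau$, where $L_0=N\phi(n)$. Given *advice* $z(t)\in\Delta_N$, it takes $x(t)$ to be any maximizer over $\Delta_N$ of

$$F_t(x)=\sum_i g_i(t)\big[(1-\varepsilon)x_i+\varepsilon\min\{x_i,z_i(t)\}\big].\tag{4}$$

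It therefore follows the advice on arms within a factor $1-\varepsilon$ of the best, and is greedy otherwise. Mahdian et al. (2007) used a rule of this kind for ad allocation.

To see what the advice should achieve, fix $\pi\in\Pi$ and define

$$P_i(t)=\sum_{\tau\le t}\pi_i(c_\tau)r_i(\tau),\qquad y_i(t)=\frac{P_i(t)}{Q_i(t)^\alpha},\qquad u_i(t)=\phi(Q_i(t)).$$

Let $Y(t)=\sum_i y_i(t)$ and $U(t)=\sum_i u_i(t)$. Cumulative quantities written without a time, including $L$, are evaluated at $T$. Put $H^2=\sum_i(\sqrt{y_i}-\sqrt{u_i})^2$.

Direct substitution gives $\phi(P_i)=c_\alpha y_i^pu_i^\alpha$. The refined Young inequality (Kittaneh and Manasrah, 2010) states that for $y,u\ge0$,

$$y^pu^\alpha\le py+\alpha u-\min\{p,\alpha\}(\sqrt y-\sqrt u)^2.$$

Since $\min\{p,\alpha\}\ge p\alpha$, we obtain

$$\sum_i\phi(P_i)\le c_\alpha\big[U-p\,(U-Y+\alpha H^2)\big].\tag{5}$$

The earlier analyses amount to proving $Y\le U$ up to lower-order terms. We will prove $U-Y+\alpha H^2\ge\varepsilon U/4$.

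### 3.2 Algorithm design II: Learning the advice from delayed feedback

A reward that $\pi$ gives to arm $i$ contributes less to $Y$ if $Q_i$ grows afterwards. We train the advice to avoid this loss. Following the advice makes the advised arms grow, so the advice cannot avoid it. Since the advice has low regret, no policy in $\Pi$ can avoid it either. The difficulty is that the growth is observed late.

For $j\ge0$, *phase* $j$ is the clock interval $[2^jL_0,2^{j+1}L_0)$. Cut it into $n$ *epochs* of length $\ell_j=2^jL_0/n$. Round $t$ belongs to the epoch containing $L_{t-1}$. Since $\lambda_t\le n^{-\alpha}\le\ell_0$, the sum of $\lambda_t$ over an epoch of phase $j$ is at most $2\ell_j$.

Let $t^+\le T$ be the last round in the epoch of $t$. Once that round has been played, we can compute

$$b_i(t)=\min\Big\{\varepsilon,\;1-\Big(\frac{Q_i(t-1)}{Q_i(t^+)}\Big)^{\alpha}\Big\},\qquad \tilde g_i(t)=\max\{g_i(t),(1-\varepsilon)\lambda_t\}-g_i(t)b_i(t).$$

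We have $(1-2\varepsilon)\lambda_t\le\tilde g_i(t)\le\lambda_t$. We may therefore write

$$\tilde g_i(t)=\lambda_t\big(1-2\varepsilon+2\varepsilon f_i(t)\big),\qquad f(t)\in[0,1]^N,$$

taking $f(t)=0$ when $\lambda_t=0$.

**Lemma 3.2.** *Suppose that the rounds form at most $n$ consecutive batches, each with $\sum\lambda_t\le2\ell$, where $\ell$ is known. Suppose that $(\lambda_t,f(t))$ is revealed at the end of the batch containing $t$. If $\Pi$ is $D$-learnable, some deterministic learner guarantees, on every sequence and for every $\pi\in\Pi$,*

$$\sum_t\lambda_t\langle f(t),\pi(c_t)-z(t)\rangle\le2\ell\sqrt{Dn}.$$

> **Algorithm 1 (Lookahead setting).** For $t=1,\dots,T$:
>
> 1. If $t$ is the first round of phase $j$, start a new learner from Lemma 3.2 with $\ell=\ell_j$.
> 2. Observe $c_t$ and obtain the advice $z(t)$ from the learner.
> 3. Observe $r(t)$ and play any maximizer $x(t)$ of (4).
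> 4. Update $Q(t)$ and $L_t$.
> 5. If the epoch has ended, give the learner $(\lambda_\tau,f(\tau))$ for all its rounds $\tau$.

Call the gain $x_i(t)g_i(t)$ *confirmed* if $b_i(t)=\varepsilon$, and let $W$ be the total confirmed gain.

**Lemma 3.3.** *We have $U\le L$ and $U-Y\ge\varepsilon W-\varepsilon L/8$.*

Little gain is confirmed if the algorithm spreads its play over many arms, each of which grows slowly. The next lemma shows that in this case (5) already has enough slack.

**Lemma 3.4.** *If $U-Y+\alpha H^2\le\varepsilon L$, then $W\ge3L/8$.*

Whether or not the hypothesis of Lemma 3.4 holds, the two lemmas give $U-Y+\alpha H^2\ge\varepsilon L/4\ge\varepsilon U/4$. Substituting into (5) proves the following.

**Theorem 3.5.** *For every input sequence, every choice of maximizers, and every $\pi\in\Pi$, Algorithm 1 satisfies*

$$\sum_i\phi(P_i(T))\le c_\alpha\Big(1-\frac{p\varepsilon}4\Big)\sum_i\phi(Q_i(T)).$$

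## 4 The Bandit feedback setting

### 4.1 Algorithm design I: Forecasting the rewards

Theorem 3.5 holds for every sequence, so we can run Algorithm 1 on forecasts $\hat r(t)$ of our own choosing. Individual forecasts may be inaccurate. It suffices that, for each arm and in total over time, they do not understate the reward of a policy or overstate ours.

We arrange this with the fixed-point method of defensive forecasting (Vovk et al., 2005; Kakade and Foster, 2008). Noarov et al. (2023) develop the general approach of acting on forecasts that are unbiased for the decision at hand. The reward estimates are the importance-weighted ones of Auer et al. (2002).

Put $\gamma=\varepsilon/9$ and $V=N/\gamma$. For each arm $i$ we run two auxiliary learners, both scaled for rewards in $[-V,V]$:

- a copy of $\mathcal A_T$, whose output on $c_t$ has $i$th coordinate $w_i(t)$;
- Hedge on two experts, with weights $(1-\nu_i(t),\nu_i(t))$.

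In round $t$ we choose a pair $(\hat r,x)\in[0,1]^N\times\Delta_N$ with two properties:

- $x$ maximizes (4) when the reward vector is $\hat r$;
- $\hat r$ maximizes $r'\mapsto\sum_i\kappa_ir'_i$ over $[0,1]^N$, where $\kappa_i=(1-\nu_i(t))w_i(t)-\nu_i(t)x_i$.

Each objective is jointly continuous and is concave in the variable being optimized. Kakutani's theorem therefore gives such a pair. The second property implies, whatever the true rewards are,

$$\kappa_i(t)\big(r_i(t)-\hat r_i(t)\big)\le0\quad\text{for every }i.\tag{6}$$

### 4.2 Algorithm design II: Playing the forecast problem with bandit feedback

> **Algorithm 2 (Bandit feedback setting).** For $t=1,\dots,T$:
>
> 1. Observe $c_t$ and choose $(\hat r(t),x(t))$ as above.
> 2. Advance Algorithm 1 with reward vector $\hat r(t)$ and maximizer $x(t)$.
> 3. Draw $I_t$ from $\bar x(t)=(1-\gamma)x(t)+\gamma\mathbf 1/N$.
> 4. Set $\tilde r_i(t)=X_i(t)r_i(t)/\bar x_i(t)$ and $e_i(t)=\tilde r_i(t)-\hat r_i(t)$.
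> 5. Give the $i$th copy of $\mathcal A_T$ the vector with $e_i(t)$ in coordinate $i$ and zeros elsewhere.
> 6. Give the $i$th pair of experts the rewards $\big(w_i(t)e_i(t),\,-x_i(t)e_i(t)\big)$.

In this section $Q_i=n+\sum_t x_i(t)\hat r_i(t)$. For a fixed $\pi\in\Pi$, let $P_i=\sum_t\pi_i(c_t)r_i(t)$ and $\hat P_i=\sum_t\pi_i(c_t)\hat r_i(t)$.

**Lemma 4.1.** *For every arm $i$,*

$$\mathbb E(P_i-\hat P_i)_+\le6V\sqrt{DT},\qquad\mathbb E\big((1-\gamma)Q_i-R_i(T)\big)_+\le n+5V\sqrt T.$$

**Theorem 4.2.** *Let $\Pi$ be $D$-learnable for an integer $D\ge1/p$, and let $c=c_\alpha\big(1-2^{-17}\alpha p^{1/3}D^{-2/3}\big)$. With bandit feedback and rewards in $[0,1]$, Algorithm 2 satisfies*

$$\mathrm{Regret}_T(c)\le O_\alpha\big(N^{2-\alpha}D^{7(1-\alpha)/6}\,T^{(1-\alpha)/2}\big).$$

*Proof.* We have $(1-\gamma)^{-p}\le1+p\gamma/(1-\gamma)\le1+p\varepsilon/8$ and $c=c_\alpha(1-p\varepsilon/8)$. Theorem 3.5, applied to the forecasts, therefore gives

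$$\sum_i\phi(\hat P_i)\le c\sum_i\phi\big((1-\gamma)Q_i\big)$$

on every sample path. The function $\phi$ is increasing, subadditive and concave. Lemma 4.1 and Jensen's inequality yield

$$\mathrm{Regret}_T(c)\le N\phi\big(1+6V\sqrt{DT}\big)+cN\phi\big(n+5V\sqrt T\big).$$

Finally, $V=O_\alpha(ND^{2/3})$ and $n=O(D)$. ∎

A class of at most $K$ policies is $d$-learnable for $d=\lfloor\log_2K\rfloor\ge1$, and $|\Pi_{d,N}|\le K$. Theorems 2.4 and 4.2 together give the main theorem.

**Theorem 4.3.** *For every $\alpha\in(0,1)$ and every $K\ge K_0(\alpha)$, with $d=\lfloor\log_2K\rfloor$,*

$$c_\alpha\Big(1-\frac{9\,\alpha(1-\alpha)^{1/3}}{d^{2/3}}\Big)\;\le\;\sup_{|\Pi|\le K}c^*(\Pi)\;\le\;c_\alpha\Big(1-\frac{2^{-17}\alpha(1-\alpha)^{1/3}}{d^{2/3}}\Big).$$

*The supremum is over all numbers of arms and all context sets. The same bounds hold with full information or lookahead, and when the benchmark may mix the policies of $\Pi$. They also hold for the single class $\Pi_{d,N}$ whenever $N\ge e^{10d^{1/3}}$.*

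## 5 Conclusion and Future Work

Against $K$ policies, the factor $c_\alpha$ can be improved by order $(\log K)^{-2/3}$, and in the worst case by no more. This order does not depend on the feedback model. Our two numerical constants are far apart, and the sharp constant is open. Particular classes, or a larger reward floor $\delta$, may admit better factors. We have also not addressed running time. It would be useful to know whether the improvement is possible with only an optimization oracle for $\Pi$.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

We use backward induction on $l$. Given $\mathcal F_s$, the window $(\theta_s,\dots,\theta_{s+k-1})$ is uniform. The trial therefore succeeds with probability $h$, and then $\Psi_i=\rho_l\psi_l$.

The event that the first mismatch is at position $j$ lies in $\mathcal F_{s+j}$. On this event $\mathbb E[\Psi_i\mid\mathcal F_{s+j}]=\psi_{l+1}$. This holds by definition if the arm retires, as it always does when $l=m-1$, and by induction otherwise. Equation (1) finishes the proof. ∎

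### 6.2 Proof of Lemma 2.2

Put $Z=N\phi(\psi_{\min}T/N)$, which is of order $T^p$. In this proof, $O(1)$ denotes a quantity bounded independently of $T$.

**The learner.** In a round of stage $s$, the allocation $X(t)$ depends only on $\mathcal F_s$ and the learner's independent randomness. Every arm satisfies

$$r_i(t)\,\mathbb E[\Psi_i\mid\mathcal F_s]\le\psi_{\min}.$$

For fresh arms this is Lemma 2.1. For the others it follows from $\delta\psi_{\max}\le\psi_{\min}$. Hence $\mathbb E\sum_i\Psi_iR_i(T)\le\psi_{\min}T+N\psi_{\max}$. Since $R^p=(\Psi R)^p(\Psi^{-q})^\alpha$, Hölder's inequality gives

$$\mathbb E\sum_i\phi(R_i(T))\le\frac1p(\psi_{\min}T+N\psi_{\max})^p(NB)^\alpha\le ZB^\alpha+O(1).\tag{7}$$

**The benchmark.** Let $\hat A_s=N^{-1}\sum_i\xi_{i,s}$. Consider an arm with $\xi_{i,s}=v_l>0$. In stage $s$, the policy $\pi_\theta$ pulls it at least

$$\frac{TA_s}{A}\cdot\frac{v_l}{N\hat A_s}-O(1)$$

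times, and each pull pays $\psi_{\min}v_l^{1/q}$. Each arm succeeds at most once, and $(1+1/q)p=1$. Summing over the successful arms, the utility of $\pi_\theta$ is at least

$$ZA^{-p}\sum_sA_s^p\hat A_s^\alpha-O(1)\ge ZA^{-p}\sum_s\min\{A_s,\hat A_s\}-O(1).$$

Given $\theta$, the variables $\xi_{1,s},\dots,\xi_{N,s}$ are i.i.d. in $[0,v_{\max}]$. Their law does not depend on $\theta$, because every trial uses a new uniform label. Thus $\mathbb E|\hat A_s-A_s|\le v_{\max}/\sqrt N$. The expected utility of $\pi_\theta$ is therefore at least

$$ZA^\alpha\Big(1-\frac{Sv_{\max}}{A\sqrt N}\Big)-O(1).\tag{8}$$

By (7) and (8), the regret averaged over $\theta$ and the labels is $\Omega(T^p)$. Some realization attains this average, and it is a fixed sequence of contexts and rewards. ∎

### 6.3 Proof of Lemma 2.3

All asymptotic statements are for $d\to\infty$ with $\alpha$ fixed, uniformly in $l$. Both $h$ and $\Lambda^{-2}$ are of order $d^{-2/3}$, and $1/m=o(h)$.

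**The profile.** Since $\Lambda\le\frac{14}3d^{1/3}$, we have $1\le v_l\le e^{(1+o(1))\Lambda}\le e^{4.8d^{1/3}}$.

Define $\omega_l$ by $a_{l+1}=a_l(1+h\omega_l)$. From $|\sqrt{a_{l+1}}-\sqrt{a_l}|\le h$ we get $|\omega_l|\le(2+o(1))/\sqrt{a_l}=o(1)$. With all sums over $0\le l<m$,

$$\bar A:=h\sum a_l=(1+o(1))\frac{\Lambda^3}{12},\qquad h\sum a_l\omega_l=a_m-a_0=0,\qquad h\sum a_l\omega_l^2\le(4+o(1))\Lambda.\tag{9}$$

**The multipliers.** Equation (1) and the identity $1+1/q=1/p$ give

$$h\rho_l=1-(1-h)^{1/p}(1+h\omega_l)^{-1/q}.$$

Taylor expansion yields $p\rho_l=1+\alpha\omega_l-\alpha h/(2p)+o(h)$. In particular, $0<\rho_l\le2/p$. Using $q\alpha=p$ and $q(q+1)\alpha^2=p$, a second expansion gives

$$(p\rho_l)^{-q}=1-p\omega_l+\frac h2+\frac p2\omega_l^2+o(h+\omega_l^2).$$

By (9),

$$p^{-q}h\sum a_l\rho_l^{-q}\le\bar A\Big(1+\frac h2+\frac{24p}{\Lambda^2}+o(h)\Big).\tag{10}$$

**The limit on the number of stages.** The trials of one arm can be generated by mutually independent variables. For each level $l$, take a success indicator of mean $h$ and a failure duration $J_l$ with $\Pr[J_l=j]=2^{-j}/(1-h)$ for $j\in[k]$. Comparison with a geometric variable gives $\mathbb EJ_l\le2$ and $\mathbb EJ_l^2\le6$. By Chebyshev's inequality, the event

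$$\mathcal E=\{J_0+\dots+J_{m-1}<3m\}$$

has probability at least $1-6/m$. On $\mathcal E$, the condition $s+j\le S$ never fails.

The probability that the arm succeeds at level $l$ thus lies between $(1-6/m)h(1-h)^l$ and $h(1-h)^l$. It follows that $A\ge(1-6/m)\bar A\ge1$. It also follows that successes contribute at most $h\sum a_l\rho_l^{-q}$ to $B$.

Let $\psi_{l^*}$ be the price at which the arm would retire if all its trials failed. The index $l^*$ depends only on the durations and equals $m$ on $\mathcal E$. Retirements without success therefore contribute

$$\mathbb E\big[(1-h)^{l^*}v_{l^*}\big]=\mathbb E\,a_{l^*}\le a_m+\frac6m\max_la_l=o(h\bar A)$$

to $B$. Together with (10), this gives

$$p^{-q}\frac BA\le1+\frac h2+\frac{24p}{\Lambda^2}+o(h).$$

Write $h=\eta p^{1/3}d^{-2/3}$ with $\eta\in[7,14)$. Since $\Lambda=(1+o(1))dh/3$, the right side equals

$$1+\Big(\frac\eta2+\frac{216}{\eta^2}+o(1)\Big)p^{1/3}d^{-2/3}.$$

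The function $\eta/2+216/\eta^2$ is convex and is below $8.11$ at both endpoints. ∎

### 6.4 Proof of Proposition 3.1

Choose $N$ and $\eta\in(0,1)$ with $\frac{N-1}N\big(\frac{1-\eta}p\big)^p>c$. There are $N$ stages of $\tau$ rounds each, and the context is the stage number $s$. The first policy pulls arm $s$. The second pulls arm $\max\{s-1,1\}$. In round $j$ of stage $s$, arm $s$ pays $(j/\tau)^{\alpha/p}$, arm $s-1$ (if $s>1$) pays $1-\eta$, and all other arms pay zero.

Let $\mu_s$ be the total mass that the algorithm places on arms other than $s$ during stage $s$. We show by induction that $\mu_s=o(\tau)$.

Before round $j$ of stage $s$ we have $R_s\le1+p\tau(j/\tau)^{1/p}$. The linearized reward of arm $s$ is therefore at least $(p\tau+(\tau/j)^{1/p})^{-\alpha}$. This is $(1-o(1))(p\tau)^{-\alpha}$ for $j\ge\tau/\ln\tau$.

If $s>1$, induction gives $R_{s-1}\ge(p-o(1))\tau$. So every arm other than $s$ has linearized reward at most $(1-\eta+o(1))(p\tau)^{-\alpha}$. Stage $s$ thus adds at least $(p\tau)^{-\alpha}(\eta\mu_s-o(\tau))$ to the surrogate regret against the first policy. The same bound holds for the earlier stages, so the hypothesis forces $\mu_s=o(\tau)$.

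Consequently, every arm ends with reward $(p+o(1))\tau$. The second policy gives at least $(1-\eta)\tau$ to each of $N-1$ arms. The claim follows from the choice of $N$ and $\eta$. ∎

### 6.5 Proof of Lemma 3.2

Consider drawing one example independently from each batch. The example is $(c_t,f(t))$ with probability $\lambda_t/(2\ell)$. With the remaining probability it is a fixed context with the zero reward vector.

Let $z(t)$ be the expected output of $\mathcal A_n$ on $c_t$ after it has been given the examples from all earlier batches. This is a deterministic function of the available data.

Fix any sequence and any $\pi$. Inequality (2) holds for every draw of the examples. By independence, the expected regret against $\pi$ on the examples is $(2\ell)^{-1}\sum_t\lambda_t\langle f(t),\pi(c_t)-z(t)\rangle$. ∎

### 6.6 Proof of Lemma 3.3

We first record two facts. Starting from $z(t)$, move the mass of every arm with $g_i(t)<(1-\varepsilon)\lambda_t$ to an arm attaining $\lambda_t$. Comparing $x(t)$ with the resulting vector gives

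$$\langle g(t),x(t)\rangle\ge F_t(x(t))\ge\sum_iz_i(t)\max\{g_i(t),(1-\varepsilon)\lambda_t\}\ge(1-\varepsilon)\lambda_t.\tag{11}$$

Next, $\phi'$ is decreasing and $Q_i(t)-1\le Q_i(t-1)$. Hence

$$u_i(t)-u_i(t-1)\le x_i(t)g_i(t)\le\phi(Q_i(t)-1)-\phi(Q_i(t-1)-1).$$

The second inequality is the integral comparison used by Chaudhary and Sinha (2023). Let $G=\sum_t\langle g(t),x(t)\rangle$. Summing gives

$$U(t)\le L_t,\qquad G\le U-N\phi(n-1)\le U-L_0/2.\tag{12}$$

Now fix a round and put $\underline x_i=\min\{x_i,z_i\}$. By (11) and $0\le b_i\le\varepsilon$,

$$\langle\tilde g,z\rangle\le F_t(x)-\sum_iz_ig_ib_i\le\sum_ig_i\big[x_i-\varepsilon(x_i-\underline x_i)-b_i\underline x_i\big]\le\sum_ig_ix_i(1-b_i).$$

Summing over the rounds gives $\sum_t\langle\tilde g(t),z(t)\rangle\le G-\varepsilon W$.

For the benchmark, $r_i(t)Q_i(T)^{-\alpha}\le g_i(t)(1-b_i(t))\le\tilde g_i(t)$. Hence $Y\le\sum_t\langle\tilde g(t),\pi(c_t)\rangle$.

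Every phase $j$ that contains a round has $2^jL_0\le L$, so these phases satisfy $\sum_j\ell_j\le2L/n$. Lemma 3.2 and (3) give

$$\sum_t\langle\tilde g(t),\pi(c_t)-z(t)\rangle\le\sum_j4\varepsilon\ell_j\sqrt{Dn}\le8\varepsilon L\sqrt{D/n}=\frac{\varepsilon L}8.$$

Thus $Y\le G-\varepsilon W+\varepsilon L/8$, and (12) completes the proof. ∎

### 6.7 Proof of Lemma 3.4

**Step 1: The benchmark loses little value over time.** Define

$$\Gamma_i(t)=\sum_{\tau\le t}P_i(\tau)\big(Q_i(\tau-1)^{-\alpha}-Q_i(\tau)^{-\alpha}\big),\qquad\Gamma=\sum_i\Gamma_i(T).$$

Since $P_i$ and $Q_i$ are nondecreasing, for $t\le t'$ we have

$$\Gamma_i(t')-\Gamma_i(t)\ge y_i(t)\Big(1-\Big(\frac{Q_i(t)}{Q_i(t')}\Big)^\alpha\Big).\tag{13}$$

Also,

$$y_i(t)-y_i(t-1)=\pi_i(c_t)g_i(t)-\big(\Gamma_i(t)-\Gamma_i(t-1)\big).$$

Therefore $L_t-Y(t)$ is nondecreasing, and its final value $E=L-Y$ is at least $L_0+\Gamma$. By (11) and (12),

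$$U-Y\ge(1-\varepsilon)(L-L_0)+\frac{L_0}2-L+E\ge\frac E2-\varepsilon L.$$

The hypothesis now gives $E/2+\alpha H^2\le2\varepsilon L$. Hence

$$L_0+\Gamma\le E\le4\varepsilon L,\qquad H^2\le2\zeta L.\tag{14}$$

**Step 2: The vectors $u(t)$ and $y(t)$ are close at all times.** By Cauchy–Schwarz and $Y,U\le L$,

$$\sum_i|y_i-u_i|\le H\sqrt{2(Y+U)}\le3\sqrt\zeta\,L.$$

Fix $t$ and $i$, and let $\varrho=Q_i(t)/Q_i(T)\le1$. Then $u_i(t)=\varrho^pu_i$ and $\varrho^\alpha y_i(t)\le y_i$. So

$$\varrho\,y_i(t)-u_i(t)=\varrho^p\big(\varrho^\alpha y_i(t)-u_i\big)\le|y_i-u_i|.$$

Concavity gives $1-\varrho\le(1-\varrho^\alpha)/\alpha$. By (13), $(1-\varrho)y_i(t)\le\Gamma_i(T)/\alpha$. Adding the two bounds,

$$(y_i(t)-u_i(t))_+\le|y_i-u_i|+\Gamma_i(T)/\alpha.$$

Moreover, $U(t)-Y(t)\le L_t-Y(t)\le E$. Using (14) and $\zeta\le2^{-14}$, we obtain

$$\sum_i(u_i(t)-y_i(t))_+\le E+3\sqrt\zeta\,L+\frac\Gamma\alpha\le(8\zeta+3\sqrt\zeta)L\le4\sqrt\zeta\,L.\tag{15}$$

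**Step 3: Little gain is unconfirmed.** Fix an arm $i$ and an epoch with rounds $t_0+1,\dots,t_1$. Within the epoch, $b_i(t)$ is nonincreasing. The rounds with $b_i(t)<\varepsilon$, if there are any, therefore form a final segment $t',\dots,t_1$.

Let $\beta=b_i(t')<\varepsilon$, so that $Q_i(t_1)/Q_i(t'-1)=(1-\beta)^{-1/\alpha}$. The unconfirmed gain of arm $i$ in this epoch is at most

$$\frac{Q_i(t_1)-Q_i(t'-1)}{Q_i(t'-1)^\alpha}=p\,u_i(t'-1)\big((1-\beta)^{-1/\alpha}-1\big)\le\frac{2p}\alpha\,\beta\,u_i(t_1).$$

The last step uses $(1-\beta)^{1/\alpha}\ge1-\beta/\alpha\ge1/2$.

By (13), $\beta y_i(t_0)\le\Gamma_i(t_1)-\Gamma_i(t_0)$. Therefore

$$\beta u_i(t_1)\le\varepsilon\big(u_i(t_0)-y_i(t_0)\big)_++\big(\Gamma_i(t_1)-\Gamma_i(t_0)\big)+\varepsilon\big(u_i(t_1)-u_i(t_0)\big).$$

Sum over all arms and over any set of at most $2n$ epochs. By (14), (15) and (3), their unconfirmed gain is at most

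$$\frac{2p}\alpha\big(8n\varepsilon\sqrt\zeta\,L+\Gamma+\varepsilon U\big)\le\big(16pn\zeta^{3/2}+10\zeta\big)L=\Big(\frac1{32}+10\zeta\Big)L\le\frac L{16}.$$

**Step 4: Conclusion.** Consider the rounds with $L_{t-1}\ge L/2$. They lie in at most two phases, and hence in at most $2n$ epochs. Since $\lambda_t\le L_0\le4\varepsilon L$, their values $\lambda_t$ sum to at least $(1/2-4\varepsilon)L$. By (11), their total gain is at least

$$(1-\varepsilon)(1/2-4\varepsilon)L\ge7L/16.$$

By Step 3, at most $L/16$ of this gain is unconfirmed. Thus $W\ge3L/8$. ∎

### 6.8 Proof of Lemma 4.1

Fix $i$ and omit the time arguments. All sums run over $t\le T$. Given the past, $\tilde r_i$ has mean $r_i$ and second moment at most $V$. For any predictable coefficients $\chi_t\in[-1,1]$, orthogonality of martingale differences gives

$$\mathbb E\Big|\sum\chi_t(\tilde r_i-r_i)\Big|\le\sqrt{VT}\le V\sqrt T.\tag{16}$$

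We have $|e_i|\le V$. The regret bounds of the two auxiliary learners, together with (6), give on every sample path

$$\sum\pi_ie_i\le\sum w_ie_i+2V\sqrt{DT},\tag{17}$$

$$\max\Big\{\sum w_ie_i,\,-\sum x_ie_i\Big\}\le\sum\kappa_ie_i+2V\sqrt T\le\sum\kappa_i(\tilde r_i-r_i)+2V\sqrt T.\tag{18}$$

The coefficients $\kappa_i$, $x_i$ and $\pi_i(c_t)$ are predictable and lie in $[-1,1]$. Since

$$P_i-\hat P_i=\sum\pi_ie_i-\sum\pi_i(\tilde r_i-r_i),$$

inequalities (16)–(18) give $\mathbb E(P_i-\hat P_i)_+\le2V\sqrt{DT}+4V\sqrt T$. This proves the first claim.

Similarly,

$$Q_i-n-\sum x_ir_i=-\sum x_ie_i+\sum x_i(\tilde r_i-r_i).$$

By (16) and (18), the positive part of this quantity has expectation at most $4V\sqrt T$. Finally, $(1-\gamma)x_i\le\bar x_i$ and $\mathbb E\big|\sum(\bar x_i-X_i)r_i\big|\le\sqrt T$. Hence

$$\mathbb E\big((1-\gamma)Q_i-R_i(T)\big)_+\le n+4V\sqrt T+\sqrt T,$$

which proves the second claim. ∎
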